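# The Projected Newton method for noise constrained Tikhonov regularization is not globally convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrepancy principle is a standard rule for choosing the parameter in Tikhonov regularization. The Projected Newton method of Cornelis, Schenkels and Vanroose computes this parameter together with the solution, using one safeguarded Newton step per Krylov subspace. It was proposed as a globally convergent method, but its convergence theorem assumes a lower bound on the step-lengths. We show that this assumption cannot be removed for any compact operator of infinite rank. For every such operator, every initial multiplier and every relative noise level in $(0,1)$, there is an open set of data, of large norm, on which the method converges to a point that is not the solution, while the regularization parameter tends to infinity. This happens in exact arithmetic, with the published starting point and step-length rule. An explicit $4\times4$ problem shows the same failure at every scale of the data and all small noise levels, for an unbounded set of initial multipliers. Finally, on a normalized scalar problem with noise level $\sigma$, the worst initial multiplier costs $\Theta(\sigma^{-2})$ iterations to reach residual $2\sigma$, whereas full Newton steps need $O(\log(1/\sigma))$.

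## 1. Introduction

Many problems in imaging and measurement lead to a linear equation $Ax=b$ in which $A$ has very small singular values and $b$ is contaminated by noise. Here $A$ is a matrix, or a bounded operator between real Hilbert spaces with adjoint $A^T$. Tikhonov regularization stabilizes the problem by minimizing $\|Ax-b\|^2+\alpha\|x\|^2$. Morozov's discrepancy principle selects the value of $\alpha$ for which the residual norm equals a given noise level $\sigma$. Together they amount to the *noise constrained Tikhonov problem*

$$\min_x\ \tfrac12\|x\|^2\quad\text{subject to}\quad \|Ax-b\|=\sigma. \tag{1}$$

If $\inf_x\|Ax-b\|<\sigma<\|b\|$, then (1) has a unique solution $x^*$. It is the element of least norm in $\{x:\|Ax-b\|\le\sigma\}$, and its Lagrange multiplier $\lambda^*=1/\alpha$ is positive [1].

Landi [2] solved the optimality conditions of (1) by Newton's method with a line search. Cornelis, Schenkels and Vanroose [3] made each step much cheaper by computing the $k$th Newton direction in the $k$th Golub–Kahan subspace. They present the resulting *Projected Newton method* as globally convergent, although their theorem is conditional on a lower bound for the step-lengths. The method was extended to $\ell_p$ regularization in [4]. Li [5] adapted it to Bayesian inverse problems, pointed out that the earlier analysis is incomplete, and stated a global convergence theorem for his own algorithm.

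In this paper we show that the algorithm of [3] admits no unconditional convergence theorem, and that it can be very slow on the simplest problem. We prove three results.

- For every compact operator of infinite rank, every initial multiplier $\lambda_0>0$ and every relative noise level $\varepsilon=\sigma/\|b\|\in(0,1)$, there is an open set of data on which $\lambda_k\to0$ and $x_k\to\bar x$ with $\|\bar x\|>(1+\varepsilon)\|x^*\|$ (Theorem 4.1). These data have large norm.
- Normalizing the problem and choosing $\lambda_0$ large, as suggested in [3], does not restore convergence. For an explicit $4\times4$ problem and all sufficiently small noise, the method fails on a sequence of intervals $\lambda_0\in[\Lambda_K,q\Lambda_K]$ with $q>1$ and $\Lambda_K\to\infty$ (Theorem 5.1).
- For $A=b=1$ and $\sigma\le1/8$, the worst-case number of iterations needed to reach residual $2\sigma$ lies between $\sigma^{-2}/300$ and $\sigma^{-2}$ (Theorem 5.2).

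The first two results concern the step-length rule of [3], and we do not claim that they contradict the theorem in [5]. Remark 4.3 describes how far they extend to other safeguards. The lower bound in the third result holds for a broad class of monotone line searches.

Wächter and Biegler [6] showed that shortening Newton steps to keep a variable positive can cause convergence to a wrong point. Our Lemma 2.1 is an instance of their mechanism. The difficulty here is that (1) is equivalent to a strongly convex problem and that the starting point is fixed at $x_0=0$. The method must therefore be led to a bad point by steps that its own line search accepts. We achieve this by designing the Krylov subspaces, in the spirit of the prescribed convergence curves of Greenbaum, Pták and Strakoš [7], but with the operator given in advance.

Section 2 recalls the method and identifies the points that trap it. Section 3 constructs a model problem whose iterates reach such a point, and Section 4 realizes the model with an arbitrary compact operator of infinite rank. Section 5 contains the two small examples, and Section 6 concludes.

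## 2. The Projected Newton method

### 2.1. The algorithm

Write $\zeta(x)=\frac12(\|Ax-b\|^2-\sigma^2)$ and $g(x)=A^T(Ax-b)$. The optimality conditions of (1) are $F(x,\lambda)=0$, where

$$F(x,\lambda)=\begin{pmatrix}\lambda g(x)+x\\ \zeta(x)\end{pmatrix}.$$

Let $P_k$ be the orthogonal projector onto $\mathcal K_k=\operatorname{span}\{(A^TA)^jA^Tb:0\le j<k\}$. If these subspaces stop growing, the method continues in the last one, as in [5]. We use exact arithmetic throughout.

The method [3, Algorithm 2] starts from $x_0=0$ and some $\lambda_0>0$. In iteration $k$, the current point $(x,\lambda)$ satisfies $x,g(x)\in\mathcal K_k$. With $M=I+\lambda P_kA^TAP_k$, the projected Newton direction is given by

$$\lambda^+:=\lambda+\Delta\lambda=\frac{\zeta-g^TM^{-1}x}{g^TM^{-1}g},\qquad \Delta x=-M^{-1}(x+\lambda^+g). \tag{2}$$

The trial step-length is $\gamma=1$ if $\lambda^+>0$, and $\gamma=-\tau\lambda/\Delta\lambda$ otherwise. It is multiplied by $\tau$ until the Armijo condition

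$$\|F(x+\gamma\Delta x,\lambda+\gamma\Delta\lambda)\|^2<(1-2c\gamma)\|F(x,\lambda)\|^2 \tag{3}$$

holds. The constants are $\tau=0.9$ and $c=10^{-4}$. We write $F_k=F(x_k,\lambda_k)$. The stopping test is $\|F_k\|\le\mathrm{tol}$, and we study the sequence obtained without stopping.

We use one result from [3], namely Theorem 3.5: the derivative of the left-hand side of (3) at $\gamma=0$ equals $-2\|F(x,\lambda)\|^2$.

### 2.2. Points that trap the iteration

We say that the method *jams* if eventually $\lambda_{k+1}=(1-\tau)\lambda_k$, and $x_k$ converges to a point $\bar x\ne0$. In that case $\|F_k\|\ge\|F(\bar x,0)\|\ge\|\bar x\|$ for all $k$, so no tolerance below $\|\bar x\|$ is ever met.

**Lemma 2.1.** *Suppose that $\hat x$ satisfies*

$$\zeta(\hat x)\ge0,\qquad \|A\hat x\|^2>\|b\|^2-\sigma^2. \tag{4}$$

*For every $\rho>0$ there is a $\kappa>0$ with the following property. If the method is applied to data within distance $\kappa$ of $(A,b,\sigma)$, and some iterate satisfies $\|x_K-\hat x\|<\kappa$ and $0<\lambda_K<\kappa$, then it jams with $\|\bar x-\hat x\|<\rho$.*

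*Proof.* Expanding the squares gives

$$\zeta(x)-g(x)^Tx=\tfrac12\left(\|b\|^2-\sigma^2-\|Ax\|^2\right).$$

Hence $g(\hat x)^T\hat x>\zeta(\hat x)\ge0$, and in particular $\hat x$ and $g(\hat x)$ are nonzero. Moreover, $\|M^{-1}-I\|\le\lambda\|A\|^2$ for every $k$.

By (2), there are $0<\rho_0<\min\{\rho,\|\hat x\|\}$ and $C\ge1$, independent of $k$, such that

$$\Delta\lambda\le-1/C,\qquad \|\Delta x\|+|\Delta\lambda|\le C,\qquad \|F\|\ge1/C$$

whenever the data are within $\rho_0$ of $(A,b,\sigma)$, $\|x-\hat x\|\le\rho_0$ and $0<\lambda\le\rho_0$. In this region the left-hand side of (3) is a polynomial in $\gamma$ with bounded coefficients. After enlarging $C$, it is at most $(1-2\gamma)\|F\|^2+C\gamma^2$ for $\gamma\in[0,1]$.

Choose $\kappa<C^{-4}$ with $(1+C^2)\kappa<\rho_0$. At a point of the region with $\lambda<\kappa$ we have $\lambda^+<0$, so the trial step-length satisfies $\gamma\le C\tau\lambda$. Since $C\gamma<C^{-2}<2(1-c)\|F\|^2$, it is accepted. Thus

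$$\lambda_{k+1}=(1-\tau)\lambda_k,\qquad \|x_{k+1}-x_k\|\le C^2(\lambda_k-\lambda_{k+1}).$$

The second bound telescopes. By induction, all later iterates stay within $(1+C^2)\kappa$ of $\hat x$, and they form a Cauchy sequence. ∎

## 3. A model problem

By Lemma 2.1, it suffices to produce a full step that ends at a point satisfying (4) with a multiplier just above zero. The idea is as follows. While the subspace contains no feasible point, Newton's method can overshoot back and forth, which inflates the multiplier. We then enlarge the subspace at a moment when the iterate is on the far side of the feasible set, and the multiplier collapses.

### 3.1. Critical families

A *scheme* of length $K$ consists of two polynomials $\phi,\zeta$ of degree at most two on a Euclidean space, subspaces $S_1,\dots,S_K$, and a starting pair $(z,\lambda)$. Its $k$th step replaces $(z,\lambda)$ by $(z+\Delta z,\lambda^+)$, where $\Delta z\in S_k$ and

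$$(\nabla^2\phi+\lambda\nabla^2\zeta)\Delta z+\nabla\phi+\lambda^+\nabla\zeta\ \perp\ S_k,\qquad \nabla\zeta^T\Delta z=-\zeta. \tag{5}$$

For $\phi=\frac12\|x\|^2$ and $S_k=\mathcal K_k$, this is the full step (2). The step is *regular* if $\nabla^2\phi+\lambda\nabla^2\zeta$ is positive definite on $S_k$ and $\nabla\zeta\not\perp S_k$. The linear system (5) is then nonsingular.

Steps are invariant under affine changes of variables and under adding a constant to $\phi$. Multiplying $\phi$ and $\zeta$ by positive constants $c_1$ and $c_2$ only multiplies all multipliers by $c_1/c_2$.

Let $\mathcal I=[0.16,0.18]$, and consider schemes whose coefficients, subspace bases and starting pairs depend continuously on $t\in\mathcal I$. Write $\lambda_k$ and $\zeta_k$ for the values after step $k$. We call the family *critical* if:

1. for all $t$, all steps are regular and $\lambda_1,\dots,\lambda_{K-1}>0$;
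2. for all $t$, we have $0<\zeta_k<0.99\,\zeta_{k-1}$ for $1\le k\le K$;
3. $\lambda_K<0$ at $t=0.16$ and $\lambda_K>0$ at $t=0.18$.

These conditions are strict and $\mathcal I$ is compact. Hence a critical family remains critical under uniformly small continuous perturbations of its coefficients, bases and starting pairs, and its iterates change uniformly little. We refer to this as *stability*.

### 3.2. A linear objective on a sphere

Define

$$\ell(\xi)=\left(\tfrac\pi2+\arctan\xi\right)(1+\xi^2)+\xi.$$

The function $\xi\ell(\xi)$ equals $1.47\ldots$ at $\xi=0.49$ and $1.52\ldots$ at $\xi=0.5$. Fix $\xi_0\in(0.49,0.5)$ with $\xi_0\ell(\xi_0)=3/2$.

Given $a\in\mathbb R^5$, consider the following scheme of length six in the variables $(\xi,\eta)\in\mathbb R\times\mathbb R^5$:

$$\phi=\xi,\qquad \zeta=\tfrac12\left(\xi^2+1+\|\eta\|^2-\|a\|^2\right). \tag{6}$$

It starts from $\xi=\xi_0$, $\eta=a$ and $\lambda=\ell(\xi_0)$. In step $j$, the free coordinates are $\xi$ and the $\eta_i$ with $i\le j$.

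**Lemma 3.1.** *There is a continuous map $a:\mathcal I\to(0,\infty)^5$ with $\|a\|>1$ for which the family (6) is critical and its final point satisfies $\xi>0$.*

*Proof.* Let $\theta=\lambda^+/\lambda$. For $\lambda>0$, equation (5) gives

$$\xi^+=(1-\theta)\xi-\frac1\lambda,\qquad \eta_i^+=(1-\theta)\eta_i\ \ (i\le j),\qquad \theta\Big(\xi^2+\sum_{i\le j}\eta_i^2\Big)=\zeta-\frac\xi\lambda.$$

The new value of $\zeta$ is half the squared length of the step.

Put $p_j=\lambda_j\xi_j$ and $Z_j=\lambda_j^2\zeta_j$. Let $W_j$ be the value of $\lambda^2\sum_{i\le j}\eta_i^2$ just before step $j$. The formulas above become

$$\theta_j=\frac{Z_{j-1}-p_{j-1}}{p_{j-1}^2+W_j},\qquad p_j=\theta_j\big((1-\theta_j)p_{j-1}-1\big), \tag{7}$$

$$\frac{\zeta_j}{\zeta_{j-1}}=\frac{\theta_j(Z_{j-1}+p_{j-1})+1}{2Z_{j-1}},\qquad Z_j=\frac{\theta_j^2}{2}\big(\theta_j(Z_{j-1}+p_{j-1})+1\big). \tag{8}$$

With $a_6=0$, we also have

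$$W_j=V_j+\lambda_{j-1}^2a_j^2,\qquad V_1=0,\qquad V_j=\theta_{j-1}^2(1-\theta_{j-1})^2W_{j-1}.$$

By (6), the choice of $a_j$ does not affect the steps before step $j$. We may therefore prescribe $\theta_j>0$ and solve for $a_j>0$, provided that the value of $W_j$ required by (7) exceeds $V_j$.

We prescribe $(\theta_1,\dots,\theta_5)=(4/3,\,9/4,\,9/5,\,2,\,t)$. Initially $p_0=3/2$ and $Z_0=\frac98(1+\xi_0^{-2})\in[5.6,5.9]$. Equations (7) and (8) give the following table. The values of $p_{j-1}$ are exact and the intervals are rounded outwards.

| $j$ | $\theta_j$ | $p_{j-1}$ | $Z_{j-1}$ | $W_j$ | $V_j\le$ | $\zeta_j/\zeta_{j-1}\le$ |
|---|---|---|---|---|---|---|
| 1 | $4/3$ | $1.5$ | $[5.6,\,5.9]$ | $[0.82,\,1.05]$ | $0$ | $0.94$ |
| 2 | $9/4$ | $-2$ | $[9.3,\,9.7]$ | $[1.02,\,1.2]$ | $0.21$ | $0.95$ |
| 3 | $9/5$ | $3.375$ | $[44.1,\,46.4]$ | $[11.2,\,12.6]$ | $9.5$ | $0.985$ |
| 4 | $2$ | $-6.66$ | $[140,\,147]$ | $[28.9,\,32.5]$ | $26.2$ | $0.96$ |
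| 5 | $t$ | $11.32$ | $[535,\,564]$ | $\ge2700$ | $130$ | $0.1$ |

In every row $W_j>V_j$, so $a$ is well defined and continuous in $t$. Evaluating (6) before step five gives

$$\lambda_4^2(\|a\|^2-1)=p_4^2+W_5-2Z_4>0.$$

It remains to examine step six. We have $p_5=t(10.32-11.32\,t)\in[1.36,1.5]$ and

$$Z_5-p_5=tB(t),\qquad B(t)=\tfrac12(Z_4+11.32)\,t^2+11.82\,t-10.32.$$

The function $B$ is increasing on $\mathcal I$, with $-1.44<B(0.16)<-1$ and $0.6<B(0.18)<1.13$. By (7), $\lambda_6$ has the required signs at the endpoints.

Furthermore, $|Z_5-p_5|<0.26$ and $p_5^2+W_6>50$, so $|\theta_6|<0.01$ and $Z_5\in[1.1,1.76]$. It follows that $0<\zeta_6/\zeta_5<1/2$ and

$$\lambda_5\xi_6=(1-\theta_6)p_5-1>0.3.$$

All six steps are regular because $\lambda_{j-1}>0$ and $p_{j-1}\ne0$. ∎

### 3.3. Starting from the origin

The next lemma connects the origin to the starting point of (6). It uses the classical fact that Newton's method for a quadratic without real roots doubles an angle; see for instance [8].

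**Lemma 3.2.** *For every $\varepsilon>0$ there are an integer $K$ and continuous maps $d:\mathcal I\to(0,\infty)^{K-1}$ and $r:\mathcal I\to(0,\varepsilon)$ with the following property. In the variables $y=(y_0,\dots,y_{K-1})$, the schemes of length $K$ given by*

$$\phi=\tfrac12y_0^2,\qquad \zeta=\tfrac12\left(\|y-e_0\|^2-r^2\right),\qquad S_k=\operatorname{span}\Big\{e_0+\sum_{i\ge1}d_ie_i,\ e_1,\dots,e_{k-1}\Big\} \tag{9}$$

*and started from $y=0$, $\lambda=0$ form a critical family whose final point satisfies $y_0>1$.*

*Proof.* By stability we may allow some $d_i$ to vanish, since they can be replaced by small positive constants afterwards. For a large integer $m$, put

$$K=m+6,\qquad \vartheta=\tfrac\pi2+\arctan\xi_0,\qquad h=\tan(2^{-m}\vartheta).$$

With $a$ from Lemma 3.1, set $d_{m+j-1}=ha_j$ for $1\le j\le5$, and $d_i=0$ otherwise. Let

$$T=h^2\|a\|^2,\qquad r^2=\frac{h^2(\|a\|^2-1)}{1+T}.$$

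Then $(1+T)(1-r^2)=1+h^2$, and $0<r<\varepsilon$ for large $m$. By (5), the coordinates with $d_i=0$ remain zero, so we can ignore them.

*The first $m$ steps.* These take place on the line $y=\frac{1+\omega}{1+T}(e_0+\sum d_ie_i)$, $\omega\in\mathbb R$, on which

$$\phi=\frac{(1+\omega)^2}{2(1+T)^2},\qquad \zeta=\frac{\omega^2+h^2}{2(1+T)}.$$

In terms of $\Gamma=1+(1+T)\lambda$, equation (5) reads

$$\omega^+=\frac{\omega^2-h^2}{2\omega},\qquad \Gamma^+=\frac{\omega^2+h^2}{2\omega^2}\,\Gamma-\frac1\omega,$$

with $\omega_0=-1$ and $\Gamma_0=1$. Let $\vartheta_k=2^{k-m}\vartheta$. Induction with the double angle formulas gives, for $0\le k\le m$,

$$\omega_k=-h\cot\vartheta_k,\qquad \Gamma_k=\frac{2^kh-\sin\vartheta_k\cos\vartheta_k}{h\sin^2\vartheta_k}. \tag{10}$$

For $k<m$ we have $-1\le\omega_k<0$. Hence $\Gamma_{k+1}>1$, which means $\lambda_{k+1}>0$. These steps are regular; for the first one, note that $\nabla^2\phi$ is positive definite on $S_1$. Also,

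$$\frac{\zeta_{k+1}}{\zeta_k}=\frac1{4\cos^2\vartheta_k}\le\frac1{2+2\cos\vartheta}<\frac1{2-2/\sqrt5}<0.91.$$

*The last six steps.* Introduce $\xi=(y_0-1)/h$ and $\eta_j=y_{m+j-1}/h$, and replace $(\phi,\zeta,\lambda)$ by $((\phi-\frac12)/h,\ \zeta/h^2,\ h\lambda)$. The objective becomes $\xi+h\xi^2/2$. As $m\to\infty$, the objective, the constraint and the subspaces $S_{m+1},\dots,S_{m+6}$ converge to those of (6).

By (10), we have $\omega_m=h\xi_0$ and

$$h\Gamma_m=2^mh(1+\xi_0^2)+\xi_0\to\ell(\xi_0).$$

Since $T=O(h^2)$, the state after step $m$ converges to the starting pair of (6). All these limits are uniform in $t$. The claim now follows from Lemma 3.1 and stability. ∎

## 4. Proof of non-convergence

We now show that the model (9) is a limit of noise constrained Tikhonov problems for any compact operator of infinite rank.

**Theorem 4.1.** *Let $A$ be a compact operator of infinite rank between real Hilbert spaces, let $\lambda_0>0$ and let $\varepsilon\in(0,1)$. There is a nonempty open set of data $b$ such that, with $\sigma=\varepsilon\|b\|$, problem (1) has a unique solution $x^*$ with $\lambda^*>0$, but the Projected Newton method jams at a point $\bar x$ with*

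$$\|A\bar x-b\|>\sigma,\qquad \|\bar x\|>(1+\varepsilon)\|x^*\|.$$

*The conclusion persists under sufficiently small perturbations of $\sigma$, of $\lambda_0$, and of $A$ in the operator norm.*

*Proof.* *Step 1: the data.* Take $K,d,r$ from Lemma 3.2. Define $\mu>1$ by $\mu^2=(1-r^2)/(1-\varepsilon^2)$, and put

$$w_0=1,\qquad w_j=\mu d_j\ \ (1\le j<K),\qquad w_K=\sqrt{\mu^2-1}.$$

The singular values of $A$ tend to zero. For every $L>1$ we can therefore select singular values

$$s_1>s_2>\dots>s_K>s_0>0,$$

each at least $L$ times the next. Note that $s_0$ is the smallest. Let $Av_j=s_ju_j$ with unit singular vectors $u_j,v_j$, let $\varrho_j=(s_j/s_0)^2$, and set

$$b=\sum_{j=0}^K\frac{w_j}{\varrho_j}\,u_j,\qquad \sigma=\varepsilon\|b\|.$$

These data depend continuously on $t\in\mathcal I$. We consider the first $K$ full projected Newton steps from $(0,\lambda_0)$.

*Step 2: the limit $L\to\infty$.* Write $x=\sum_j(z_j/s_j)v_j$ and multiply the objective by $s_0^2$. The initial multiplier becomes $s_0^2\lambda_0$, which tends to zero, and

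$$\phi=\tfrac12\sum_j\frac{z_j^2}{\varrho_j}\to\tfrac12z_0^2,\qquad \zeta\to\tfrac12\left(\|z-e_0\|^2-\varepsilon^2\right).$$

In these coordinates, $\mathcal K_k$ consists of the vectors $(w_jq(\varrho_j))_{j=0}^K$, where $q$ is a polynomial of degree less than $k$. As a basis of these polynomials take the constant $1$ and

$$q_i(\varrho)=\frac{\varrho}{\varrho_i}\prod_{1\le l<i}\Big(1-\frac{\varrho}{\varrho_l}\Big),\qquad 1\le i<k.$$

Then $q_i(\varrho_i)\to1$, while $q_i(\varrho_j)\to0$ for every $j\ne i$, including $j=0$. For $k\le K$, the corresponding basis of $\mathcal K_k$ therefore converges to $w,\ w_1e_1,\dots,w_{k-1}e_{k-1}$.

The limiting subspaces lie in the hyperplane $z_K=w_Kz_0$. On this hyperplane put $y_0=\mu^2z_0$ and $y_j=\mu z_j$ for $1\le j<K$. Then $\mu^4\phi=\frac12y_0^2$ and

$$2\mu^2\zeta=\|y-e_0\|^2-1+\mu^2(1-\varepsilon^2)=\|y-e_0\|^2-r^2.$$

The vector $w$ becomes $\mu^2(e_0+\sum d_ie_i)$. Thus the limit is the critical family (9), and the convergence is uniform in $t$.

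At the final point of the limiting scheme we have

$$z_0>\mu^{-2}>1-\varepsilon^2,\qquad \|z\|^2\ge\mu^2z_0^2>1-\varepsilon^2.$$

Choose $\chi\in(1-\varepsilon,1)$ with $(1+\varepsilon)\chi<\min_t\mu^{-2}$, and let $\tilde x=\chi v_0/s_0$. By stability, we can fix $L$ so large that the full steps for the actual data form a critical family and, for all $t$,

$$\|Ax_K\|^2>\|b\|^2-\sigma^2,\qquad \|A\tilde x-b\|<\sigma,\qquad \|x_K\|>(1+\varepsilon)\|\tilde x\|. \tag{11}$$

The second inequality shows that (1) is uniquely solvable, with $\lambda^*>0$ and $\|x^*\|\le\|\tilde x\|$.

*Step 3: the line search.* Multiply $b$, $\sigma$ and $\tilde x$ by $\beta>0$. By (2), the full-step iterates $x_k$ are multiplied by $\beta$ and the multipliers are unchanged. Hence (11) is preserved.

The two components of $F_k$ are multiplied by $\beta$ and $\beta^2$. So $\|F_k\|/\|F_{k-1}\|\to\zeta_k/\zeta_{k-1}<0.99$ as $\beta\to\infty$, uniformly in $t$. Fix $\beta$ so large that all $K$ full steps satisfy (3). For every $t$ with $\lambda_K>0$, these are then the first $K$ steps of the algorithm.

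*Step 4: the trap.* Let $t^*$ be the largest zero of $t\mapsto\lambda_K$ in $\mathcal I$. By criticality, $t^*<0.18$ and $\lambda_K>0$ for $t>t^*$. The point $\hat x=x_K(t^*)$ satisfies (4), with $\zeta(\hat x)>0$.

Choose $\rho$ so small that $\zeta(x_K)>0$ and (11) remain true when $x_K$ and the data vary by at most $\rho$ from their values at $t^*$. Let $\kappa\le\rho$ be given by Lemma 2.1. For $t$ slightly larger than $t^*$, the hypotheses of that lemma hold. The method therefore jams at a point with the stated properties.

Finally, the first $K$ Krylov vectors are linearly independent. The first $K$ full steps thus depend continuously on $(A,b,\sigma,\lambda_0)$ near the chosen problem. The conditions for accepting these steps and the hypotheses on $(x_K,\lambda_K)$ in Lemma 2.1 are strict inequalities, so they hold on a neighbourhood. ∎

In particular, the failure also occurs for all sufficiently accurate finite rank approximations of $A$, and hence for matrices.

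**Remark 4.2.** Let $p_k$ denote the $k$th search direction. Theorem 4.2 in [3] assumes that $\gamma_k\ge\min\{1,C\|F_{k-1}\|^2/\|p_k\|^2\}$ for a constant $C>0$. It concludes that either some $F_k$ vanishes or

$$\min\left\{\|F_k\|,\ \|F_k\|^2/\|p_{k+1}\|\right\}\to0.$$

In our examples $\|F_k\|\ge\|\bar x\|$ and the directions are bounded, so neither alternative holds. The assumed bound is derived in [3] for backtracking from $\gamma=1$. It does not cover the steps that are shortened to keep $\lambda$ positive.

**Remark 4.3.** Another common safeguard is the fraction-to-the-boundary rule, which starts from $\gamma=\min\{1,-\tau'\lambda/\Delta\lambda\}$ whenever $\Delta\lambda<0$. Each of our examples also defeats this rule if $\tau'<1$ is close enough to one. Indeed, the first $K$ steps are unchanged once $1-\tau'<\min_{k\le K}\lambda_k/\lambda_{k-1}$, and the proof of Lemma 2.1 applies with the same $\kappa$ for every $\tau'\in(0,1)$. We do not know whether this rule can fail for a moderate value such as $\tau'=0.9$.

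## 5. Two small examples

### 5.1. Large initial multipliers

The data in Theorem 4.1 are large and depend on $\lambda_0$. We now fix a small problem, at any scale, and let $\lambda_0$ grow. Take

$$A=\begin{pmatrix}1&0&0&0\\-1/4&25/2&0&0\\0&-50&50&0\\0&0&-100&20\end{pmatrix},\qquad x_{ex}=\begin{pmatrix}1\\1/50\\1/50\\1/10\end{pmatrix},\qquad b_{ex}=Ax_{ex}=\begin{pmatrix}1\\0\\0\\0\end{pmatrix}.$$

**Theorem 5.1.** *There is a $\delta>0$ with the following property. If $\|b-b_{ex}\|<\delta$ and $0<\sigma<\delta$, then there are $q>1$ and a sequence $\Lambda_K\to\infty$ such that, for every $\lambda_0\in\bigcup_K[\Lambda_K,q\Lambda_K]$, the method jams with $\|\bar x\|>\|A^{-1}b\|>\|x^*\|$. The same holds, with other $q$ and $\Lambda_K$, after multiplying $A$ and the pair $(b,\sigma)$ by arbitrary positive constants.*

*Proof.* *Step 1: the iteration for $\lambda_0=\infty$.* Let $\nu=1/(\lambda\zeta)$, and let $N$ be the inverse of $P_kA^TAP_k+\nu\zeta I$ on $\mathcal K_k$. By (2), a full step satisfies

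$$\lambda^+=\lambda\zeta\,Q,\qquad \Delta x=\zeta D,\qquad \zeta(x+\Delta x)=\tfrac12\zeta^2\|AD\|^2, \tag{12}$$

where

$$Q=\frac{1-\nu\,g^TNx}{g^TNg},\qquad D=-N(Qg+\nu x).$$

Let $x_k^{LS}$ minimize $\|Ax-b\|$ over $\mathcal K_k$, with minimum $\rho_k$. For $\nu=0$ we have $Ng=x-x_k^{LS}$. Setting $\nu=0$ in (12) therefore gives the recursion $x_0^\circ=0$,

$$x_k^\circ=x_{k-1}^\circ+\theta_k(x_k^{LS}-x_{k-1}^\circ),\qquad \theta_k=\frac{\zeta_{k-1}^\circ}{\|Ax_{k-1}^\circ-b\|^2-\rho_k^2},\qquad \zeta_k^\circ=\frac{\theta_k}{2}\zeta_{k-1}^\circ, \tag{13}$$

in which the multiplier changes by the factor $\theta_k$.

First take $b=b_{ex}$ and $\sigma=0$. Then $\mathcal K_k$ is spanned by the first $k$ coordinate vectors. In the variables $y=\operatorname{diag}(1,50,50,10)\,x$ we have

$$\|Ax-b\|^2=(y_1-1)^2+\tfrac1{16}(y_2-y_1)^2+(y_3-y_2)^2+4(y_4-y_3)^2.$$

Write $g_k^\circ=g(x_k^\circ)$, so that $\|g_0^\circ\|=1$. The first three steps of (13) are as follows. Points are given in the variables $y$, and the decimals are rounded values of rational numbers.

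| $k$ | $x_k^{LS}$ | $\rho_k^2$ | $\theta_k$ | $x_k^\circ$ | $\lVert g_k^\circ\rVert^2$ |
|---|---|---|---|---|---|
| 1 | $(16,0,0,0)/17$ | $1/17$ | $17/32$ | $(0.5,\,0,\,0,\,0)$ | $2.661$ |
| 2 | $(17,1,0,0)/18$ | $1/18$ | $153/242$ | $(0.7810,\,0.0351,\,0,\,0)$ | $3.444$ |
| 3 | $(69,5,1,0)/73$ | $4/73$ | $189873/131938$ | $(1.0173,\,0.0831,\,0.0197,\,0)$ | $1.286$ |

With $x^\dagger=A^{-1}b$, we obtain for $k\le3$

$$0<\theta_k\|g_k^\circ\|<0.9\,\|g_{k-1}^\circ\|,\qquad b^T(Ax_3^\circ-b)>0,\qquad (x_3^\circ-x^\dagger)^Tx^\dagger>0. \tag{14}$$

The last inner product exceeds $0.017-2/50^2-1/10^2>0$. By continuity, (14) holds for all $(b,\sigma)$ near $(b_{ex},0)$, and $\mathcal K_4=\mathbb R^4$ there. This defines $\delta$. These properties are invariant under the scalings in the statement, and they are all that we use below.

Now let $\sigma>0$. For $k\ge4$ we have $x_k^{LS}=x^\dagger$ and

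$$\theta_k=\frac{\zeta_{k-1}^\circ}{2\zeta_{k-1}^\circ+\sigma^2}\in(0,\tfrac12),\qquad g_k^\circ=(1-\theta_k)g_{k-1}^\circ.$$

Thus the first condition in (14) holds for every $k$. By (13), $\zeta_k^\circ$ converges quadratically to zero, so $\theta_k$ decays faster than any geometric sequence.

The points $x_k^\circ$ converge to $\hat x=x^\dagger+s(x_3^\circ-x^\dagger)$, where $s\in(0,1)$ and $\|A\hat x-b\|=\sigma$. By (14),

$$\|A\hat x\|>\|b\|,\qquad \|\hat x\|>\|x^\dagger\|,\qquad C:=(\hat x-x^\dagger)^T\hat x>0.$$

In particular, $\hat x$ satisfies (4).

*Step 2: finite $\lambda_0$.* Put $\pi_k=\theta_1\cdots\theta_k$, with $\pi_0=1$. For large $K$ and $T\in[C,C+1]$, take

$$\lambda_0=\frac{T}{\pi_{K-1}\zeta_{K-1}^\circ},\qquad \lambda_k^\circ=\pi_k\lambda_0.$$

The sequence $\pi_k\zeta_k^\circ$ has successive ratios $\theta_k^2/2$, so it eventually decreases to zero. For large $K$ it follows that

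$$\frac1{\lambda_k^\circ\zeta_k^\circ}\le\frac{\theta_{K-1}^2}{2C}\qquad(0\le k\le K-2).$$

We compare the full-step iterates with (13) by means of

$$E_k=\|x_k-x_k^\circ\|+|\log(\zeta_k/\zeta_k^\circ)|+|\log(\lambda_k/\lambda_k^\circ)|.$$

Only four different subspaces occur. For each of them, the functions $D$, $\log Q$ and $\log\|AD\|$ are smooth in $(x,\nu)$ near $\nu=0$ and near the compact closure of the set of points $x_{k-1}^\circ$ at which that subspace is used. Hence (12) gives a constant $L\ge1$, independent of $k$, $K$ and $T$, such that

$$E_{k+1}\le L\,(E_k+\theta_{K-1}^2)\qquad(0\le k\le K-2)$$

as long as $E_k+\theta_{K-1}^2\le1/L$. Since $E_0=0$, induction yields

$$\max_{k\le K-1}E_k\le KL^K\theta_{K-1}^2\to0\qquad(K\to\infty).$$

Consequently $x_{K-1}\to\hat x$, $\lambda_{K-1}\to\infty$ and $\lambda_{K-1}\zeta_{K-1}\to T$. In step $K$ we then have $g^TNx\to C$ and $g^TNg\to\sigma^2$. By (12), uniformly in $T$,

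$$x_K\to\hat x,\qquad \lambda_K\to\frac{T-C}{\sigma^2}. \tag{15}$$

*Step 3: acceptance.* The norms $\|g_k^\circ\|$ are bounded away from zero, and $\min_{k<K}\lambda_k^\circ\to\infty$. Hence $\|F_k\|=(1+o(1))\lambda_k^\circ\|g_k^\circ\|$ uniformly for $k<K$. By (14), the first $K-1$ full steps satisfy (3) when $K$ is large. So does step $K$, because $\|F_K\|$ stays bounded while $\|F_{K-1}\|\to\infty$.

Take $\kappa\le\sigma^{-2}$ from Lemma 2.1, with $\rho=\|\hat x\|-\|x^\dagger\|$. By (15), that lemma applies for all large $K$ and all $T\in[C+\sigma^2\kappa/3,\ C+2\sigma^2\kappa/3]$. The corresponding values of $\lambda_0$ form intervals that tend to infinity and whose endpoints have a fixed ratio $q>1$. ∎

### 5.2. The cost of the line search

Changing the positivity safeguard does not remove a second weakness of the method. It is well known that monotonicity of a residual norm can force very short Newton steps [9]. Here this happens on a perfectly scaled problem, when one step lands on the Tikhonov path too early. The later iterates must then stay in a thin neighbourhood of that path.

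**Theorem 5.2.** *Let $A=b=1$ and $0<\sigma\le1/8$. Let $n(\lambda_0)$ be the first index $k$ with $|Ax_k-b|\le2\sigma$. Then the Projected Newton method satisfies*

$$\frac1{300\,\sigma^2}\le\sup_{\lambda_0>0}n(\lambda_0)\le\frac1{\sigma^2}.$$

*The lower bound holds for every rule that chooses $\gamma\in(0,1]$, never increases $\|F\|$, and takes the full step whenever that step reduces $\|F\|$ by a factor of at least four and has $\lambda^+\ge\lambda/3$. With full steps throughout, $n(\lambda_0)=O(\log(1/\sigma))$ for all $\lambda_0$.*

*Proof.* Put $r=1-x$, $G=x-\lambda r$ and $\omega=\zeta/r^2$, so that $F=(G,\zeta)^T$. Equation (2) gives $\Delta x=\omega r$ and $\lambda^+=\omega(1+\lambda)+x/r$. A step of length $\gamma$ produces

$$r'=(1-\gamma\omega)r,\qquad \zeta'=\left(1-\gamma+\tfrac12\gamma^2\omega\right)\zeta,\qquad G'=\big(1-\gamma+\gamma^2\omega(1-\omega)\big)G+\gamma^2\omega^2. \tag{16}$$

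By induction, $\sigma<r\le1$ and $0<\omega<1/2$. Hence $\lambda^+>\omega\lambda$, and the positivity safeguard is never used. Moreover, $\omega\ge3/8$ while $r\ge2\sigma$. This proves the statement about full steps.

*Upper bound.* By (16), the new value $F'$ satisfies

$$\|F'\|\le(1-\gamma+\gamma^2/4)\|F\|+\gamma^2/4.$$

For $\gamma\le\min\{1,\|F\|\}$, this is at most $(1-\gamma/2)\|F\|$, so (3) holds. While $r>2\sigma$ we have $\|F\|\ge\zeta\ge3r^2/8$. The accepted step-length is therefore at least $3\tau r^2/8\ge r^2/3$, and

$$(r')^{-2}\ge r^{-2}(1+2\gamma\omega)\ge r^{-2}+\tfrac14.$$

It follows that $n(\lambda_0)\le\sigma^{-2}$.

*Lower bound.* Under full steps, $r_k$ and $\omega_k$ do not depend on $\lambda_0$. Let $K$ be the last index with $r_K\ge4\sigma$. Since $r'>r/2$, we have $K\ge1$ and $r_K<8\sigma$.

Set $G_K=0$ and solve (16) backwards with $\gamma=1$:

$$G_{k-1}=\frac{G_k-\omega_{k-1}^2}{\omega_{k-1}(1-\omega_{k-1})}<4G_k\le0.$$

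Choose $\lambda_0=-G_0>0$. Each of the first $K$ full steps reduces both $|G|$ and $\zeta$ by a factor of at least four, and has $\lambda^+>3\lambda/8$. These steps are therefore taken. By monotonicity,

$$|G_k|\le\|F_K\|=\zeta_K<32\sigma^2\qquad(k\ge K).$$

Suppose that $n=n(\lambda_0)$ is finite. For $K<k\le n$, put $\delta_k=\gamma_k\omega_{k-1}$, and let $S=\sum_k\delta_k$. Since

$$1-S\le\prod_k(1-\delta_k)=\frac{r_n}{r_K}\le\frac12,$$

we have $S\ge1/2$. The last formula in (16), together with $\gamma_k\le\frac83\delta_k$, gives

$$\delta_k^2\le G_k-G_{k-1}+\tfrac83\delta_k|G_{k-1}|.$$

Summing over $k$ and using the Cauchy–Schwarz inequality, we obtain

$$\frac{S^2}{n-K}\le\sum_k\delta_k^2\le32\sigma^2\left(1+\tfrac83S\right).$$

The function $S^2/(1+\frac83S)$ is increasing for $S>0$. Hence $n-K\ge3/(896\sigma^2)>1/(300\sigma^2)$. ∎

The same iterates arise for any matrix with $\|A\|=1$ when $b$ is a leading left singular vector of unit length.

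## 6. Conclusions & outlook

We have shown that the conditional convergence theorem for the Projected Newton method of [3] cannot be made unconditional. No compact operator of infinite rank, fixed initial multiplier or relative noise level excludes failure, and the failure is stable under perturbations. It also occurs for a $4\times4$ matrix with normalized data and arbitrarily large initial multipliers. Independently of the positivity safeguard, the monotone line search can raise the cost of a scalar problem from $O(\log(1/\sigma))$ to $\Theta(\sigma^{-2})$ iterations.

These are worst-case statements about the method as a solver for (1). The sets of data that we construct may be very small, so the results are compatible with the good performance reported in [3]. It would be useful to estimate how likely jamming is under a realistic noise model. It also remains open whether our construction can be extended to the fraction-to-the-boundary rule of Remark 4.3 with a moderate fraction.
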